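# Prediction Intervals with Exactly Independent Errors for Aperiodic Stationary Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $0<\alpha<1$. We construct a non-randomized scheme which observes a real-valued time series and, at stopping times $\lambda_1<\lambda_2<\cdots$, names a nonempty compact interval for the next value. For every aperiodic stationary process, the misses are exactly independent and each has probability exactly $\alpha$. If the process is nondeterministic and has a finite logarithmic moment, then $\lambda_n=e^{nH(\alpha)+o(n)}$ almost surely, where $H$ is the binary entropy. No non-randomized scheme with the same guarantee has a smaller exponent. Under finite variance and a regularity condition on the conditional distribution, the intervals approach in probability the ideal ones centered at the conditional mean. The convergence is almost sure if the conditional mean and distribution are almost surely continuous. With a bounded stopping time, compact intervals cannot guarantee any positive coverage.

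*Keywords:* nonparametric prediction, stationary processes, stopping times, distribution-free inference.

*Subject classification:* 62G15, 60G25, 60G10.

## Introduction and Statement of Results

A forecaster observes a real-valued stationary time series $X_0,X_1,\dots$ and knows nothing else about its distribution. Write $X_m^n=(X_m,\dots,X_n)$. Cover (1975) asked, for binary series, whether $E(X_{n+1}\mid X_0^n)$ can be estimated with an error tending to zero almost surely. Bailey (1976) and Ryabko (1988) showed that this fails if a forecast is demanded at every time. Morvai (2003) succeeded along stopping times. Morvai and Weiss (2004, 2005) treated real values, assuming finite variance and an almost surely continuous conditional mean.

These are limit theorems, and they attach no error bar to a single forecast. Their proofs, however, rest on an exact identity: the process seen from a recurrence time has the same distribution as the original process. We show that this identity is strong enough to produce exact error bars.

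The standard of comparison is exchangeable data. There, order statistics give intervals of known coverage (Wilks (1941)). With randomized tie-breaking, the successive misses of a conformal predictor are exactly independent and have a prescribed probability (Vovk (2002); Vovk, Gammerman and Shafer (2005)).

For time series, Oliveira et al. (2024) and Barber and Pananjady (2025) bound the loss of coverage by measures of dependence; see also Zhai, Cheng and Wu (2026). The feedback methods of Gibbs and Candès (2021) and Angelopoulos, Candès and Tibshirani (2023) control the long-run frequency of misses, but not their joint distribution. Here we obtain the exact joint distribution, with no mixing assumption, at the price of forecasting intermittently. We also determine how often such forecasts can be made.

We extend the process to negative times. Let $\mu(x)$ be the conditional distribution of $X_1$ given $X_{-\infty}^0=x$, and let $e(x)$ be its mean when it exists.

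**Definition.** The process is *aperiodic* if $P(X_0^\infty=X_t^\infty)=0$ for every $t\ge1$. It is *nondeterministic* if almost surely $\mu(X_{-\infty}^0)$ is not a point mass. A function of the past is *almost surely continuous* if its restriction to some set of probability one is continuous. Pasts carry the product topology, and distributions carry the weak topology.

For a distribution $\nu$ with mean $a$, let $\rho(\nu)$ be the least $r\ge0$ with $\nu([a-r,a+r])\ge1-\alpha$, and put
$$J(\nu)=[a-\rho(\nu),\,a+\rho(\nu)].$$
Call $\nu$ *regular* if $\rho(\nu)>0$ and $\nu([a-r,a+r])>1-\alpha$ for all $r>\rho(\nu)$. Every atomless distribution with a finite mean whose support is an interval is regular.

A *scheme* consists of stopping times $\lambda_1<\lambda_2<\cdots$, numbers $m_n$, and nonempty compact intervals $I_n$. Both $m_n$ and $I_n$ are Borel functions of $X_0^{\lambda_n}$, and no auxiliary randomness is allowed. Put
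$$Y_n=1\{X_{\lambda_n+1}\notin I_n\}.$$
Let $\mu_n^*$ be the conditional distribution of $X_{\lambda_n+1}$ given the unquantized data $X_0^{\lambda_n}$. Its mean is denoted by $E(X_{\lambda_n+1}\mid X_0^{\lambda_n})$.

Our scheme is built on the recurrence times of Morvai and Weiss (2004). For $k\ge1$, let $\mathcal P_k$ consist of the dyadic intervals of length $2^{-k}$ in $[-k,k)$ and the two remaining half-lines. It has at most $8^k$ cells. Write $[\cdot]^k$ for coordinatewise quantization by $\mathcal P_k$. Set $\zeta_0=0$ and
$$\zeta_k=\min\{t>\zeta_{k-1}:[X_{t-k+1}^t]^k=[X_{\zeta_{k-1}-k+1}^{\zeta_{k-1}}]^k\},$$
$$w_k=[X_{\zeta_k-k+1}^{\zeta_k}]^k,\qquad g_k=\frac1k\sum_{j=0}^{k-1}X_{\zeta_j+1}.$$
The point forecast $m_n$ will be a rounded $g_k$, with $k$ growing slowly in $n$.

The full construction is given in Step 6. To describe it, imagine starting the scheme at every time simultaneously. Starting times with the same history of misses are collected into groups. The members of a group forecast in turn, and their intervals are adjusted so that the group misses at rate $\alpha$. By stationarity, the actual starting time is equally likely to play the part of any member. A slow but exact procedure serves the members left over.

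Throughout, logarithms are natural and
$$H=H(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha).$$

**Theorem 1.** *For each $0<\alpha<1$ there is a scheme with the following properties for every aperiodic stationary real-valued process.*

*(i) All $\lambda_n$ are almost surely finite, and $Y_1,Y_2,\dots$ are independent with $P(Y_n=1)=\alpha$.*

*(ii) If the process is nondeterministic and $E\log^+|X_0|<\infty$, then*
$$\lim_{n\to\infty}\frac{\log\lambda_n}{n}=H\quad\text{almost surely.}$$

*(iii) If the process is nondeterministic and $EX_0^2<\infty$, then*
$$m_n-E(X_{\lambda_n+1}\mid X_0^{\lambda_n})\to0$$
*in probability. The convergence is almost sure if $e$ is almost surely continuous.*

*(iv) If $EX_0^2<\infty$ and $\mu(X_{-\infty}^0)$ is almost surely regular, then the differences between corresponding endpoints of $I_n$ and $J(\mu_n^*)$ tend to zero in probability. The convergence is almost sure if $e$ and $\mu$ are almost surely continuous.*

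The exponent cannot be improved, and unbounded waiting cannot be avoided.

**Theorem 2.** *(a) If a scheme satisfies (i) for all aperiodic stationary processes, then for each of them*
$$\liminf_{n\to\infty}\frac{\log\lambda_n}{n}\ge H\quad\text{almost surely.}$$
*This remains true if both the hypothesis and the conclusion are restricted to ergodic processes whose finite-dimensional distributions have densities.*

*(b) Let a rule, possibly randomized, name a compact interval $I$ at a stopping time $\lambda\le N$, where $N$ is a constant. Then the infimum of $P(X_{\lambda+1}\in I)$ over finite-valued, aperiodic, stationary and ergodic processes is zero.*

**Remarks.**

Under the assumptions of (ii), the optimal number of forecasts by time $t$ is therefore $(1+o(1))\log t/H$. For consistency alone, Morvai and Weiss (2004) allow much denser stopping times, so the exponential growth is the price of (i). No lower bound on this growth is claimed for randomized schemes.

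Part (i) uses neither ergodicity nor moments. Aperiodicity cannot be omitted, since a single periodic orbit produces only finitely many sequences $(Y_n)$.

Part (i) does not assert coverage conditionally on the data. To achieve it, the scheme sometimes names a deliberately wide or deliberately misplaced interval. Under the assumptions of (iv) the probability of this tends to zero, and under the continuity assumptions it happens only finitely often. The scheme is not intended for practical computation.

Besides the recurrence method, we use Rokhlin towers, the symmetry breaking of Cole and Vishkin (1986), and the quantile tracking update of Angelopoulos, Candès and Tibshirani (2023). The idea of obtaining exact probabilities by grouping equally likely configurations goes back to von Neumann (1951) and Elias (1972).

## Proofs

Let $T$ be the left shift on two-sided sequences. For an event $A$, an *$A$-time* is an integer $s$ with $T^sX\in A$. All rules below are Borel and do not depend on the distribution of the process. They may fail to stop on a null set.

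### Proof of Theorem 1

**Step 1.** *We collect the facts about recurrence that will be needed.*

On $A$, let $0=s_0<s_1<\cdots$ be the nonnegative $A$-times. They are almost surely finite, the first return map preserves $P$ restricted to $A$, and its return time has integral at most one (Kac (1947)). Thus, for every Borel set $F$,
$$P(A,\ T^{s_j}X\in F)=P(A\cap F),\qquad E(s_j1_A)\le j. \tag{1}$$

Let $D_k(i)$ be the $i$th time after $\zeta_k$ at which the word $w_k$ ends. Apply (1) to the cells determined by $[X_{-k+1}^0]^k$, of which there are at most $8^{k^2}$. By induction, $T^{\zeta_k}X$ and $T^{D_k(i)}X$ have the distribution of $X$, and
$$E\zeta_k\le2\cdot8^{k^2},\qquad E(D_k(i)-\zeta_k)\le8^{k^2}i. \tag{2}$$
The word $w_{k+1}=[X_{\zeta_k-k}^{\zeta_k}]^{k+1}$ refines and extends $w_k$. Hence
$$D_{k+1}(i)\ge D_k(i)\ge\zeta_k+i\ge k+i.$$

The sequence $(w_k)$ has the same distribution as $([X_{-k+1}^0]^k)$. Therefore almost surely there is a unique past $\tilde X$ with $[\tilde X_{-k+1}^0]^k=w_k$ for all $k$, and $\tilde X$ is distributed as $X_{-\infty}^0$. This is the limit process of Morvai and Weiss.

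**Step 2.** *We describe a procedure that balances the misses in $L$ successive trials.*

Let $0<p<1$ and $L\min(p,1-p)>1$. Each trial concerns the next observation. It comes with a number $R\ge0$ and possibly with a proposed interval. Keep a miss balance, initially $pL$, and a hit balance, initially $(1-p)L$. At each trial take the first applicable action:

1. If both balances exceed $2$ and an interval is proposed, use that interval.
2. If the hit balance exceeds $2$, *force a hit* by naming $[-R,R]$.
3. If the miss balance exceeds $2$, *force a miss* by naming $\{R+1\}$.
4. Halt.

After playing a trial, subtract one from the balance of its actual outcome. Halt also if a forced trial fails to give its intended outcome. Such a failure requires an observation of absolute value greater than $R$.

Before every played trial both balances exceed $1$, so both are positive when the procedure halts. Their sum is always the number of trials not yet played. Let $p'\in(0,1)$ be the final miss balance divided by that number. Let $\psi_l$ be the miss indicator of trial $l$ if it is played, and let $\psi_l=p'$ otherwise. Then
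$$\sum_{l=1}^L\psi_l=pL. \tag{3}$$
If no forced trial fails, at most the last four trials are unplayed. At the time of trial $l$ one knows whether it is played, and knows its interval or the value $p'$.

**Step 3.** *Let $(V_i)_{i\ge0}$ be a stationary process with values in $\{0,1\}\times\{0,1,2,\dots\}$, and let $Z_i$ be its second coordinate. We construct an almost surely finite stopping time $\tau$ and a number $R$ determined by $V_0^\tau$, by a rule independent of the distribution, such that*
$$P(Z_{\tau+1}>R\mid V_0)\le\tfrac12. \tag{4}$$

Use the unquantized recurrence times of Morvai and Weiss (2005):
$$\tau_0=0,\qquad\tau_{n+1}=\tau_n+\min\{t>0:V_t^{t+\tau_n}=V_0^{\tau_n}\}.$$
Put $\mathcal G_n=\sigma(V_0^{\tau_n})$ and $U_n=Z_{\tau_n+1}$. Then $U_n$ is $\mathcal G_{n+1}$-measurable. Applying (1) to each atom of $\mathcal G_n$ shows that $U_n$ and $U_{n+1}$ have the same conditional distribution given $\mathcal G_n$. Hence $\eta_n=P(U_n\in\cdot\mid\mathcal G_n)$ is a martingale. (Such sequences are called conditionally identically distributed; see Berti, Pratelli and Rigo (2004).)

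Let $R_n=\max(0,U_0,\dots,U_{n-1})$ and $p_n=\eta_n((R_n,\infty))$. Since $R_n$ is nondecreasing, $p_n$ is a supermartingale.

We claim that $p_n\to0$ almost surely. Each $\eta_n(\{a\})$ converges, and the limits sum to one because their expectations do. So $\eta_n$ converges in total variation to some $\eta_\infty$. By the conditional Borel–Cantelli lemma, every $a$ with $\eta_\infty(\{a\})>0$ occurs among the $U_n$. This proves the claim.

Let $N_n=\sum_{j<n}1\{U_j>R_j\}$. Then $N_n-\sum_{j<n}p_j$ is a martingale with increments bounded by one, so $N_n/n\to0$ almost surely. Define
$$\sigma=\min\{n\ge1000:N_n\le n/8\},\qquad\sigma'=\min\{n:p_n\le1/4\}.$$
On $\{\sigma'>\sigma\}$ we have $\sum_{j<\sigma}p_j-N_\sigma\ge\sigma/8$. Azuma's inequality gives
$$P(\sigma'>\sigma\mid\mathcal G_0)\le\sum_{n\ge1000}e^{-n/128}<\tfrac14.$$
Optional stopping gives $E(p_\sigma1\{\sigma'\le\sigma\}\mid\mathcal G_0)\le1/4$. Thus (4) holds with $\tau=\tau_\sigma$ and $R=R_\sigma$.

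**Step 4.** *Let $A\in\sigma(X_0^l)$ and $0<p<1$. We construct a stopping time $\lambda\ge l$ and a nonempty compact interval $I$ such that, for every aperiodic stationary process, $\lambda$ is almost surely finite on $A$ and*
$$P(A,\ X_{\lambda+1}\notin I)=pP(A). \tag{5}$$

Choose $L\ge8$ with $L\min(p,1-p)>1$. We first decompose $A$ into towers with $L$ floors.

List all pairs consisting of a finite word $v$ over some $\mathcal P_k$ and a tuple of integers $0=d_1<\dots<d_L$. Put $A_1=A$. For the $r$th pair, let $G_r$ be the event that

- $d_1,\dots,d_L$ are $A_r$-times, and
- $v$ begins at time $0$ but at none of the times $1,\dots,d_L$.

Distinct $G_r$-times differ by more than $d_L$. Hence the floors $T^{d_j}G_r$, $1\le j\le L$, are disjoint subsets of $A_r$. Remove them from $A_r$ to obtain $A_{r+1}$.

The set $A_\infty=\bigcap_rA_r$ is null. Otherwise, by recurrence, some tuple consists of $A_\infty$-times with positive probability. By aperiodicity, some word $v$ satisfies the second condition on a part of that event having positive probability. This part lies in the corresponding $G_r$, which was removed, a contradiction.

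The towers involve negative times, so we use recurrence to make them observable. Choose $l=N_0\le N_1\le\cdots$ so that $N_r\ge d_L$ and $G_r$ depends only on coordinates in $[d_L-N_r,N_r]$, where $d_L$ belongs to the $r$th pair. Then its floors and $A_{r+1}$ depend only on coordinates in $[-N_r,N_r]$.

On $A$, put $\pi_0=0$. If $\pi_{r-1}$ is an $A_r$-time, let $\pi_r$ be the $N_r$th subsequent $A_r$-time. Stop if $T^{\pi_r}X$ belongs to a floor of the $r$th tower. Since $\pi_r\ge N_r$, all these decisions can be made from $X_0^{\pi_r+N_r}$.

By (1) and induction, the probability of reaching $r$ with $T^{\pi_r}X\in F$ equals $P(A_r\cap F)$. So the search stops almost surely. If it stops in floor $j$ of tower $r$, put $s=\pi_r-d_j$. Then
$$P(A,\ \text{stop in floor $j$ of tower $r$},\ T^sX\in F)=P(G_r\cap F). \tag{6}$$
The right side does not depend on $j$.

Put $N=N_r+d_L+L$ and apply the rule of Step 3 to
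$$V_i=\Bigl(1_{G_r}(T^{s+iL}X),\ \bigl\lceil\max_{0\le t<L}|X_{s+N+iL-t}|\bigr\rceil\Bigr).$$
The variable $V_i$ is observed by time $s+N+iL$. With $s$ replaced by $0$ this process is stationary, and $G_r$ is determined by $V_0$. So (4) and (6) show that, given the tower and the floor, the $L$ observations following time $s+N+\tau L$ all lie in $[-R,R]$ with probability at least $1/2$.

Run Step 2 on these $L$ observations, with no proposed intervals. If trial $j$ is played, issue its interval as the actual forecast. The entire list of trials is a function of $r$ and $T^sX$. By (6), the index $j$ is uniform and independent of that list. Therefore a forecast is issued with conditional probability at least
$$\frac12\cdot\frac{L-4}{L}\ge\frac14,$$
and (3) gives $E(\psi_j1_A)=pP(A)$.

If trial $j$ is not played, repeat the construction with $p'$ in place of $p$. Do this separately on each event on which $p'$ and the time of trial $j$ have given values. There are countably many such events, and each depends on finitely many coordinates at nonnegative times.

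After $i$ repetitions, the event that no forecast has been issued has probability at most $(3/4)^iP(A)$. The probability of a miss already made, plus the integral of the current target over this event, is still $pP(A)$. Letting $i\to\infty$ proves (5).

**Step 5.** *Let $q,h\ge1$, $Q=q3^h$ and $M=Q+3^h$. We construct a shift-invariant rule for marking terms in a sequence $(u_i)_{i\in\mathbb Z}$ of binary strings of length $q$. The decision at $i$ depends only on $u_{i-Q},\dots,u_{i+Q}$. If $u_0,\dots,u_{2M}$ are distinct, there are consecutive marks $i\le M<i'$ with $2^h\le i'-i\le3^h$.*

First suppose that any two terms at distance at most $3^h$ are distinct; call such a sequence admissible. Following Cole and Vishkin (1986), color each term by the first position at which it differs from the next term, together with its own bit there. There are at most $2q$ colors, and neighbors have different colors.

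Go through the colors in a fixed order, retaining a term if neither neighbor has been retained. The retained terms have gaps $2$ or $3$, and each decision involves only terms within distance $2q$. Perform this thinning $h$ times, each time on the retained subsequence, and mark the survivors. Their gaps lie between $2^h$ and $3^h$. Each decision involves only original terms within distance $2q\sum_{i<h}3^i\le Q$.

For a general sequence, use this decision whenever the window of radius $Q$ extends to an admissible sequence, and otherwise do not mark. A list of $2M+1$ distinct strings extends periodically to an admissible sequence. The assertion follows.

**Step 6.** *We define the scheme and prove (i).*

Fix an integer $\kappa\ge2$ with $1+3/\kappa<e^H$. At stage $n$ use the following quantities:

- $b_n=\lceil\exp(nH+n^{2/3})\rceil$;
- $k=k(n)$, the largest integer with $16^{k^2}\le16n$;
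- $h$, the least integer with $2^h\min(\alpha,1-\alpha)>n^4$, so that $3^h=O(n^7)$;
- $m_n$, the point of $\{i/n:|i|\le n^2\}$ nearest to $g_k$, with ties resolved to the left.

*Labels.* Start with $\lambda_0=0$ and $c_0=1$. Let $c_n$ be the least power of two, not smaller than $c_{n-1}$, such that
$$\lambda_{n-1}<D_k(\kappa c_nb_n).$$
Put $W=c_nb_n$ and $\ell=\lceil(\log W)^2\rceil\le W$. Let $\chi_n$ be the indicator that the word $[X_0^{\ell-1}]^n$ begins at none of the times $1,\dots,W$. The *label* is
$$(Y_1^{n-1},\,c_n,\,\zeta_k,\,w_k,\,m_n,\,\chi_n).$$
We shall always have $\lambda_n\ge D_k(\kappa W)$. By induction, the label is known at time $D_k(\kappa W)$.

Fix one of the countably many label values. Let $A$ be the event that it occurs, and write $z,w,m$ for its values of $\zeta_k,w_k,m_n$. Whether a given $s\ge0$ is an $A$-time can be decided as follows. By time $s+z$ one knows whether the scheme started at $s$ has the values $z$ and $w$. If it does, the remaining entries can be checked by the $\kappa W$th occurrence of $w$ after $s+z$. Occurrences of $w$ are dated by their last coordinate.

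*Groups.* List all $A$-times as $\cdots<s_{-1}<s_0<s_1<\cdots$, with $s_0=0$ on $A$. Encode $[X_{s_i}^{s_i+\ell-1}]^n$ injectively as a binary string $u_i$ of length $q=3n\ell$. Apply Step 5, with its constants $Q$ and $M$. A *group* is a set $\{s_i,\dots,s_{i'-1}\}$ such that $i,i'$ are consecutive marks and
$$2^h\le L:=i'-i\le3^h,\qquad s_{i'+Q}-s_{i-Q}\le W.$$
Groups are disjoint, and their definition commutes with the shift.

*Trials.* The *slot* of an $A$-time $s$ is the $(\kappa+1)W$th occurrence of $w$ after $s+z$. Since $w$ occurs at $s+z$, slots are strictly increasing in $s$. Let $t_1<\dots<t_L$ be the slots of a group, and put $\xi_l=|X_{t_l+1}-m|$. Define
$$r_1=0,\qquad r_{l+1}=r_l+\frac{1\{\xi_l>r_l^+\}-\alpha}{n}, \tag{7}$$
where $r^+=\max(r,0)$. Run Step 2 at these slots with $p=\alpha$. At trial $l$, propose $[m-r_l^+,m+r_l^+]$ and take $R=\exp(t_l-s_i)$, where $s_i$ is the first member of the group. This assigns numbers $\psi_1,\dots,\psi_L$ to the members, again in a shift-invariant way.

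*The forecast.* Let $\Gamma_n$ be the event that $s_M$ belongs to a group. On this event, let $j$ be its rank in that group. If trial $j$ is played, set $\lambda_n=t_j$ and let $I_n$ be the interval of that trial.

We check that this uses only data already observed. A group containing $s_M$ has $i-Q\ge1$ and $i'+Q\le2M$, so no negative times are involved. Its definition uses only $A$-times up to $s_i+W$. At most $W$ occurrences of $w$ lie in $(s_i+z,s_i+z+W]$. Hence all these $A$-times, and their strings, are known by time $t_1$. The outcomes of trials preceding $j$ are known by time $t_j$.

In the remaining cases the scheme has a *target*. It is $\psi_j=p'$ if trial $j$ is unplayed, and $\alpha$ if $\Gamma_n$ fails. The target is known at time $t_j$ in the first case. In the second it is known by the $\kappa W$th occurrence of $w$ after $s_{2M}+z$. Apply Step 4, with this target, separately on each event on which the label, the target and that time have given values. This defines $\lambda_n$ and $I_n$, and $\lambda_n$ is almost surely finite.

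*Exactness.* Suppose nonnegative numbers $f_1,\dots,f_L$ are attached to the members of every group by a shift-invariant rule. Then
$$E(f_j1_{A\cap\Gamma_n})=E\Bigl(1_{A\cap\Gamma_n}\frac1L\sum_{l=1}^Lf_l\Bigr). \tag{8}$$
Indeed, by (1) we may replace $s_M$ by $0$. For fixed $L$, the events that $0$ is the $l$th member of a group of size $L$ are carried onto one another by iterates of the return map of $A$. These maps preserve probability and the attached numbers.

By (5), then (8) and (3),
$$P(A,Y_n=1)=E(\psi_j1_{A\cap\Gamma_n})+\alpha P(A\setminus\Gamma_n)=\alpha P(A).$$
The label determines $Y_1^{n-1}$. Summing over labels with a given history proves (i).

**Step 7.** *Under the assumptions of (ii), we show that almost surely the forecast is eventually made at the slot of $s_M$, that $c_n$ is eventually constant, and that $\limsup n^{-1}\log\lambda_n\le H$.*

For a binary word $y$, let $\Pi(y)$ be its probability under independent trials with parameter $\alpha$. By (i) and Hoeffding's inequality, almost surely for all large $n$,
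$$\Pi(Y_1^{n-1})\ge\exp(-nH-n^{3/5}). \tag{9}$$
By (2), $P(\zeta_k>16^{k^2-1})\le32\cdot2^{-k^2}$. Hence also $\zeta_{k(n)}\le n$ eventually.

For each value of $c_n$, there are $O(n^4e^{nH+n^{3/5}})$ labels satisfying (9) and $z\le n$. For any one of them, (1) gives
$$P(A,\ s_{2M}>W)\le\frac{2M}{W}=O\!\left(\frac{n^8(\log W)^2}{W}\right).$$
Sum over these labels and over $c_n=1,2,4,\dots$. The result is
$$O\bigl(n^{14}\exp(n^{3/5}-n^{2/3})\bigr),$$
which is summable. Thus $s_{2M}\le W$ eventually, almost surely.

Next we use the theorem of Ornstein and Weiss (1993), in the form given by Shields (1996, Theorem II.5.1). For a finite-valued stationary ergodic process of entropy $h_0$, the first positive time at which the initial word of length $\ell$ begins again is $\exp(\ell h_0+o(\ell))$ almost surely.

The infinite past determines the ergodic component. Since our process is nondeterministic, almost every component has a quantization $[X]^{k_0}$ of positive entropy. For $n\ge k_0$, a recurrence of the $n$th quantization is also a recurrence of this one. As $\ell\ge(\log W)^2$ and $W\ge b_n\to\infty$, we obtain $\chi_n=1$ eventually, almost surely.

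If $\chi_n=1$ and $s_{2M}\le W$, the strings $u_0,\dots,u_{2M}$ are distinct, because every $s_i$ has the same label as $0$. Step 5 then shows that $\Gamma_n$ occurs. Moreover $L>n^4$, so (8) and the Borel–Cantelli lemma give
$$n^2<j\le L-n^2\quad\text{eventually, almost surely.} \tag{10}$$

The logarithmic moment implies $|X_{t+1}|\le e^{t/2}$ for all large $t$. Since $s_i\le W$ and $t_l-s_i\ge W$, the number $R$ at slot $t_l$ is at least $e^{t_l/2}$. Eventually, therefore, no forced trial in the group fails. By (10) and Step 2, trial $j$ is played.

Since $s_M\le W$, it follows that for all large $n$,
$$\lambda_n\le D_{k(n)}((\kappa+2)c_nb_n)<D_{k(n+1)}(\kappa c_nb_{n+1}).$$
Here we used $b_{n+1}/b_n\to e^H>1+3/\kappa$. Hence $c_{n+1}=c_n$ eventually, and $\lambda_n\le D_k(nb_n)$ for large $n$. Finally, (2) gives
$$P\bigl(D_k(nb_n)-\zeta_k>n^4b_n\bigr)\le16/n^2.$$
Thus $\lambda_n\le n+n^4b_n$ eventually, almost surely. This is the upper bound in (ii). The lower bound is Theorem 2(a), proved in Step 10.

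**Step 8.** *We prove (iii) and identify the limit of $\mu_n^*$.*

Let $\operatorname{dist}$ be the bounded Lipschitz metric on distributions. Put $\tilde\mu=\mu(\tilde X)$ and $\tilde e=e(\tilde X)$. Let $\nu_k(w)$ be the conditional distribution of $X_1$ given $[X_{-k+1}^0]^k=w$, and let $e_k(w)$ be its mean. By martingale convergence and Step 1,
$$\nu_k(w_k)\to\tilde\mu,\qquad e_k(w_k)\to\tilde e \tag{11}$$
almost surely. The second convergence also holds in $L^1$.

The variables $X_{\zeta_j+1}-e(X_{-\infty}^{\zeta_j})$ are martingale differences with second moments at most $EX_0^2$. Their averages tend to zero almost surely. By Step 1,
$$E|e(X_{-\infty}^{\zeta_j})-e_j(w_j)|=E|e(X_{-\infty}^0)-e_j([X_{-j+1}^0]^j)|\to0.$$
With (11), this shows that $g_k\to\tilde e$ in probability. Hence $m_n\to\tilde e$ in probability.

Let $\theta_n$ be the slot of $s_M$, whether or not $s_M$ belongs to a group. Apply (1) to each label with $c_n=c$, and then use Step 1. We obtain
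$$P(c_n=c,\ T^{\theta_n}X\in F)=P\bigl(c_n=c,\ T^{D_k((\kappa+1)cb_n)}X\in F\bigr)\le P(F).$$
Since $\sup_nc_n<\infty$ almost surely, it follows that
$$P(F_n)\to0\quad\Longrightarrow\quad P(T^{\theta_n}X\in F_n)\to0. \tag{12}$$

Let $\mu^{(t)}$ and $e^{(t)}$ be the conditional distribution and mean of $X_1$ given $X_{-t}^0$. Evaluating $\nu_k$ and $e_k$ at $[X_{-k+1}^0]^k$, define
$$\Delta_k(X)=\operatorname{dist}(\mu(X_{-\infty}^0),\nu_k)+\sup_{t\ge k}\bigl\{\operatorname{dist}(\mu^{(t)},\nu_k)+|e^{(t)}-e_k|\bigr\}.$$
Martingale convergence gives $\Delta_k\to0$ almost surely. By (12),
$$\Delta_{k(n)}(T^{\theta_n}X)\to0\quad\text{in probability.} \tag{13}$$
The word $w_k$ ends at $\theta_n$, and $\lambda_n=\theta_n$ eventually. So (11) and (13) imply
$$\mu_n^*\to\tilde\mu,\qquad E(X_{\lambda_n+1}\mid X_0^{\lambda_n})\to\tilde e \tag{14}$$
in probability. This proves the first assertion of (iii).

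For the almost sure assertion we follow the continuity argument of Morvai and Weiss (2005). Suppose $e$ is continuous on a set $B$ of probability one. Almost surely $B$ contains $\tilde X$ and every $X_{-\infty}^t$. The cells
$$C_k=\{x:[x_{-k+1}^0]^k=w_k\}$$
shrink to $\tilde X$, so $\sup_{x\in B\cap C_k}|e(x)-\tilde e|\to0$. In particular $e(X_{-\infty}^{\zeta_k})\to\tilde e$, and therefore $m_n\to\tilde e$, almost surely. When $\lambda_n=\theta_n$, the conditional mean given $X_0^{\lambda_n}$ is an average of $e$ over $B\cap C_k$. It too converges almost surely to $\tilde e$. This completes (iii).

If $\mu$ is also almost surely continuous, the same argument and the convexity of $\operatorname{dist}$ show that both limits in (14) are almost sure. They also give
$$\max_{l\le L}\operatorname{dist}\bigl(\mu(X_{-\infty}^{t_l}),\nu_k(w_k)\bigr)\to0\quad\text{almost surely,} \tag{15}$$
where the $t_l$ are the slots of the group of $s_M$.

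**Step 9.** *We prove (iv).*

A regular distribution is not a point mass, so Steps 7 and 8 apply. For rational $\gamma>0$, call a slot $t_l$ in the group of $s_M$ *bad* if
$$\operatorname{dist}\bigl(\mu(X_{-\infty}^{t_l}),\nu_k(w_k)\bigr)>\gamma.$$
Let $K(i,i')$ count the bad slots with $i\le l<i'$, and put $K=K(1,L+1)$. Off $\Gamma_n$, set all these counts equal to zero. We first show that, for every $\gamma$,
$$\frac{K}{L-j+1}\to0,\qquad\max_{i<j}\frac{K(i,j)}{j-i}\to0 \tag{16}$$
in probability, where an empty maximum is zero.

By (8) and (13), $E(K/L)\to0$. Also $P(\Gamma_n,\ L-j+1\le\varepsilon L)\le\varepsilon$ by (8). This gives the first limit.

For the second, at most $K/\delta$ indices $j'$ admit an $i<j'$ with $K(i,j')>\delta(j'-i)$. To see this, take the largest such $j'$, remove its interval, and repeat to the left. The removed intervals are disjoint. By (8), the maximum in (16) therefore exceeds $\delta$ with probability at most $E(K/L)/\delta$.

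Under the continuity assumptions, (15) gives $K=0$ eventually, so (16) holds almost surely.

Next, the slots are stopping times for the filtration $\sigma(X_{-\infty}^t)$, and $m_n$ is known before them. Fix positive rationals $a,\delta$, and put
$$d_l(a)=1\{\xi_l>a\}-\mu(X_{-\infty}^{t_l})\{x:|x-m_n|>a\}.$$
These are bounded martingale differences, taken to be zero when the slot does not exist. By Azuma's inequality, for each $i<i'$ the inequality
$$\Bigl|\sum_{i\le l<i'}d_l(a)\Bigr|\le\delta(i'-i)+\sqrt n \tag{17}$$
fails with probability at most $2e^{-2\delta\sqrt n}$. There are $O(n^{14})$ relevant pairs. Thus almost surely, for every such $a,\delta$, (17) holds for all pairs once $n$ is large.

The rest of the argument is pathwise. Consider a sequence of values of $n$ along which $m_n\to\tilde e$, (14) holds, and (16) holds for every rational $\gamma$. Under the continuity assumptions we may almost surely take all $n$. In general, every subsequence has a further subsequence with these properties almost surely, which suffices for convergence in probability.

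Write $\tilde\rho=\rho(\tilde\mu)$ and choose rationals $0<v<\tilde\rho<u$. By regularity and the portmanteau theorem, there are rational $\gamma,\delta>0$ such that
$$\nu\{|x-a|>u\}\le\alpha-3\delta,\qquad\nu\{|x-a|>v\}\ge\alpha+3\delta \tag{18}$$
whenever $\operatorname{dist}(\nu,\tilde\mu)\le2\gamma$ and $|a-\tilde e|\le\gamma$. Together with (14), this already shows that the endpoints of $J(\mu_n^*)$ tend to $\tilde e\pm\tilde\rho$.

By (11), (17) and (18), for large $n$ and all $i\le i'$,
$$\sum_{i\le l<i'}(1\{\xi_l>u\}-\alpha)\le-2\delta(i'-i)+\sqrt n+K(i,i'),$$
$$\sum_{i\le l<i'}(1\{\xi_l>v\}-\alpha)\ge2\delta(i'-i)-\sqrt n-K(i,i').$$
Suppose $r_{i'}>u$, and let $i$ begin the run of indices ending at $i'$ on which $r_l>u$. Then $r_i\le u+1/n$, and (7) gives
$$r_{i'}\le u+\frac{1+\sqrt n+K(i,i')-2\delta(i'-i)}{n}. \tag{19}$$
If instead $r_{i'}<v$, let $i$ begin the corresponding run below $v$. Either $i=1$ and $r_i=0$, or $r_i\ge v-1/n$. In both cases
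$$r_{i'}\ge r_i+\frac{2\delta(i'-i)-\sqrt n-K(i,i')}{n}. \tag{20}$$

Take $i'=j$. By (16), eventually $K(i,j)\le\delta(j-i)$ for all $i\le j$. The case $i=1$ in (20) is then impossible, since $j>n^2$ would give $r_j\ge\delta n-1>v$. Hence
$$v-o(1)\le r_j\le u+o(1).$$
As $u,v$ were arbitrary, $r_j\to\tilde\rho$.

It remains to check that trial $j$ uses its proposed interval. From (19), (20), (10) and (16),
$$\max_{l\le L}|nr_l|\le nu+1+\sqrt n+K=o(L-j+1).$$
If all trials before $l$ used their proposals, the two balances before trial $l$ are
$$\alpha(L-l+1)-nr_l\quad\text{and}\quad(1-\alpha)(L-l+1)+nr_l.$$
For large $n$, both exceed $2$ for every $l\le j$. By induction, trial $j$ uses its proposal. Thus $I_n=[m_n-r_j,m_n+r_j]$, and its endpoints tend to $\tilde e\pm\tilde\rho$. This proves (iv).

### Proof of Theorem 2

**Step 10.** *We prove both assertions by repeating a finite block.*

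Given $x_0^{K-1}$ and $0<\varepsilon<1$, concatenate independent pieces of two kinds. With probability $1-\varepsilon$, a piece is the block itself. With probability $\varepsilon$, it is the block followed by a fixed value not appearing in it. The stationary version of this process is finite-valued, ergodic and aperiodic. Time $0$ occupies any specified position of the block with probability $1/(K+\varepsilon)$.

For (a), take any sequence $x$ on which $\lambda_n$ is finite. Put $K=\lambda_n(x)+2$, and let $y$ be its first $n$ miss indicators. They are determined by $x_0^{K-1}$. Applying (i) to the process just constructed gives $\Pi(y)\ge1/(K+\varepsilon)$. Letting $\varepsilon\to0$, we obtain
$$\lambda_n(x)+2\ge\frac1{\Pi(y)}. \tag{21}$$
For any aperiodic stationary process, (i) and the strong law give $-n^{-1}\log\Pi(Y_1^n)\to H$ almost surely. This proves the first assertion of (a).

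For the restricted assertion, let $x_0^{K-1}$ be a Lebesgue density point of the Borel set
$$\{\lambda_n=K-2,\ Y_1^n=y\}\subset\mathbb R^K.$$
Repeat this block periodically with a uniform phase, and add independent noise uniform on $[-\varepsilon,\varepsilon]$. The resulting process is ergodic and has finite-dimensional densities. It gives the displayed set probability at least $(1-o(1))/K$ as $\varepsilon\to0$. Hence (21) holds at almost every point of each of these countably many sets. The same conclusion follows.

For (b), choose $x_0<\dots<x_{K-1}$ recursively with the following property. Whenever $t\le N$ and $s+t+1<K$, the rule fed with $x_s^{s+t}$ has probability at most $\varepsilon/(N+1)$ of stopping at $t$ and covering $x_{s+t+1}$. This is possible because each new term is subject to finitely many conditions, and the right endpoints of the intervals are finite random variables.

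Use the concatenation process for this block. The segment $X_0^{N+1}$ lies inside one copy of the block with probability $(K-N-1)/(K+\varepsilon)$. Therefore
$$P(X_{\lambda+1}\in I)\le\varepsilon+\frac{N+1+\varepsilon}{K+\varepsilon}.$$
Taking $\varepsilon$ small and $K$ large proves (b). Both theorems are now proved. ∎
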